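\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\tF{\tilde{F}}
\def\hF{\hat{F}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cT{\mathcal{T}}
\def\Cr{\mathrm{Cr}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}

\title{Boundary kernels and the relative error\\ of distribution function estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Boundary kernels that do not integrate to one were proposed for distribution function estimation by C.~Tenreiro (2015, arXiv:1501.04206). We show that they give a first order gain when the error is measured relative to the tail probabilities. The empirical distribution function and the usual second order boundary kernels have infinite mean integrated squared relative error. For positive $\beta$-H\"older densities the minimax risk is $2\log n/((2\beta+1)n)+O(1/n)$, and kernels with vanishing mass attain it, remainder included, without knowledge of $\beta$. We also prove that no estimator can do this while being locally adaptive at the boundary, and we find the exact price of local adaptation.

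\bigskip
\noindent{\sc Keywords:} Distribution function estimation; boundary kernels; relative error; sharp minimax risk; adaptation.

\bigskip
\noindent AMS 2020 {\sc subject classifications:} 62G05, 62G20, 62C20
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$ whose density $f$ has a known compact support, which we take to be $[0,1]$, and let $F_n$ be their empirical distribution function. For $0<h\le1/2$, the boundary modified kernel estimator of Tenreiro (2013) can be written as
\begin{equation}\label{est}
\tF_{nh}(x)=\begin{cases}
\int F_n(x-uh)K^L(u;x/h)\,du, & 0<x<h,\\[2pt]
\int F_n(x-uh)K(u)\,du, & h\le x\le 1-h,\\[2pt]
1-\int\big(1-F_n(x+uh)\big)K^L(u;(1-x)/h)\,du, & 1-h<x<1,
\end{cases}
\end{equation}
where $K$ is bounded and supported by $[-1,1]$, and $K^L(\cdot;\alpha)$ is supported by $[-1,\alpha]$, for $\alpha\in\,]0,1[$. That paper takes for $K$ a symmetric density and for $K^L$ a second order kernel, hence one with unit mass and null first moment. Its examples include
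$$K_1^L(u;\alpha)=K(u)\1_{[-\alpha,\alpha]}(u)\Big/\int_{-\alpha}^{\alpha}K(v)\,dv\qquad\mbox{and}\qquad K_2^L(u;\alpha)=K(u/\alpha)/\alpha .$$
Tenreiro (2015) observed that the two moment conditions can be replaced by the single one
\begin{equation}\label{C2}
\int(\alpha-u)K^L(u;\alpha)\,du=\alpha,
\end{equation}
and proposed the kernel
$$K_3^L(u;\alpha)=\alpha K(u)\1_{[-1,\alpha]}(u)\Big/\int_{-1}^{\alpha}(\alpha-v)K(v)\,dv ,$$
which also leads to a proper distribution function when $K$ is continuous. In his finite sample comparisons $K_3^L$ is the best of the three when $f$ is large at the boundary. In his global theorems, on the other hand, the three kernels behave alike, and their mean integrated squared errors agree to first order with that of $F_n$. One may therefore ask whether giving up unit mass ever brings a first order gain, and whether any other estimator could gain more.

We answer both questions for the relative error
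$$\frac{\hF-F}{F(1-F)}=\frac{\hF}{F}-\frac{1-\hF}{1-F}$$
of an estimator $\hF$. It is the linearised error in the log-odds, and it is the relevant quantity when small probabilities are of interest. We consider
$$R(\hF;F)=\E\int_0^1\Big(\frac{\hF-F}{F(1-F)}\Big)^2dF\qquad\mbox{and}\qquad\Delta(\hF;F)=\sup_{]0,1[}\frac{|\hF-F|}{F(1-F)}.$$
The weight in $R$ is the critical member of the family $(F(1-F))^{-c}$. The risk of $F_n$ is a constant over $n$ for $c<2$, which covers the Cram\'er--von Mises and Anderson--Darling weights, and it is infinite for $c=2$; see Aggarwal (1955) and Hoffmann and B\"orner (2018). It is also classical that $\Delta(F_n;F)$ does not tend to zero (Daniels, 1945).

For the usual losses smoothing improves on $F_n$ only in second order terms (Reiss, 1981; Jones, 1990), and the corresponding minimax theory is due to Golubev and Levit (1996). Pointwise expansions in the boundary region are available for particular estimators, such as the kernel ones above, the Bernstein estimator (Leblanc, 2012) and the Sz\'asz--Mirakyan estimator (Lyu, Ouimet and Feng, 2026). We know of no earlier minimax or adaptation result for $R$ on smoothness classes.

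Section \ref{secb} shows that the relative error separates $K_3^L$ from $K_1^L$ and $K_2^L$. In Section \ref{secg} we find the minimax value of $R$ up to $O(1/n)$, and attain it with a data-based bandwidth. In Section \ref{secl} we show that this global adaptation excludes local adaptation, and we compute the exact constant in the trade-off. Section \ref{secp} contains the proofs.

\section{Boundary behaviour}\label{secb}

Fix $M>1$. For $\beta>0$ put $p=\lceil\beta\rceil-1$, and let $\cF_\beta$ be the class of distribution functions on $[0,1]$ whose densities satisfy
$$M^{-1}\le f\le M,\qquad |f^{(i)}|\le M\ \ (1\le i\le p),\qquad |f^{(p)}(x)-f^{(p)}(y)|\le M|x-y|^{\beta-p}.$$
These densities are positive at the endpoints, so the classical kernel estimator has boundary problems throughout $\cF_\beta$. We write
$$a_\beta=1/(2\beta+1).$$

The property of $K_3^L$ that matters here is that its mass tends to zero with $\alpha$. We call $(K,K^L)$ a \emph{vanishing pair of order $r$} if $\int K=1$ and, for some constant $C$, all $\alpha\in\,]0,1[$ and $i=1,\dots,r$,
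\begin{equation}\label{van}
\int|K^L(u;\alpha)|\,du\le C\alpha,\qquad\int(\alpha-u)^iK^L(u;\alpha)\,du=\alpha^i,\qquad\int u^iK(u)\,du=0 .
\end{equation}
For $i=1$ the middle condition is (\ref{C2}). If $K$ is a symmetric density, $(K,K_3^L)$ is a vanishing pair of order one, since the denominator of $K_3^L$ is at least $\int_{-1}^0|v|K(v)dv$. Pairs of any order exist. One may take a higher order kernel $K$ and $K^L(u;\alpha)=\sum_{i=1}^r\alpha^iq_i(\alpha-u)$, where $q_1,\dots,q_r$ are bounded functions supported by $[0,1]$ and biorthogonal to $y,\dots,y^r$.

\begin{theorem}\label{th1}
Let $F\in\cF_\beta$.

\medskip
a) If $\int K^L(u;\alpha)du=1$ and $\sup_{u,\alpha}\alpha|K^L(u;\alpha)|<\infty$, then $R(\tF_{nh};F)=\infty$ for all $n$ and $h$.

\medskip
b) For a vanishing pair of order $r\ge\beta$ we have, with $C$ independent of $F$, $n$ and $h$,
$$\E\,\Delta(\tF_{nh};F)^2\le C\big(h^{2\beta}+(nh)^{-1}\big).$$
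\end{theorem}

Part a) applies to $K_2^L$, and to $K_1^L$ when $K$ is bounded away from zero near the origin. By part b), the estimator based on $K_3^L$ with $h=n^{-1/3}$ has uniform relative error $O_P(n^{-1/3})$ for every positive Lipschitz density. This holds right up to the endpoints, where there are no observations.

\begin{remark}
Some bound on $K^L$ is needed in part a). As $F_n(0)=0$, an atom of $K^L$ at $u=\alpha$ has no effect on (\ref{est}), and such an atom would give unit mass to any kernel.
\end{remark}

\section{Global behaviour}\label{secg}

In the minimax statements below the infimum is over all estimators, linear or not.

\begin{theorem}\label{th2}
a) For a vanishing pair of order $r\ge\beta$ we have, uniformly in $F\in\cF_\beta$ and $h\le1/2$,
$$R(\tF_{nh};F)=\frac{2\log(1/h)}{n}+O\big(n^{-1}+h^{2\beta+1}\big).$$

b) For every $\beta>0$,
$$\inf_{\hF}\sup_{F\in\cF_\beta}R(\hF;F)=\frac{2}{2\beta+1}\,\frac{\log n}{n}+O(n^{-1}),$$
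and this risk is attained by the estimator of part a) with $h=n^{-a_\beta}$.
\end{theorem}

In particular, for Lipschitz densities the estimator of Tenreiro (2015) is asymptotically minimax, with the exact constant. It is so for any bandwidth of order $n^{-1/3}$, the order he recommends for the ordinary mean integrated squared error.

\begin{remark}
The gain is not due merely to repairing $F_n$ at the extreme observations. Consider the distribution-free estimators of Aggarwal (1955), which take a fixed value $u_i$ between the $i$th and the $(i+1)$th order statistics. Their risk is
$$\sum_{i=0}^n\binom ni\int_0^1(u_i-t)^2t^{i-2}(1-t)^{n-i-2}dt.$$
For $2\le i\le n-2$ the minimum of the $i$th term is $n/((n-2)i(n-i))$, and the minima of the other four terms are $O(1/n)$. The best such estimator thus has risk $2\log n/n+O(1/n)$. At every positive Lipschitz density, $K_3^L$ divides this by three.
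\end{remark}

We next let the data choose $h$. The contribution of the boundary region to $R$ is roughly $h$ times the mean squared error in estimating $f$ at the endpoints, and adaptive estimation of a density at a point costs a logarithmic factor (Lepski, 1990; Brown and Low, 1996). Paying that factor would add a term of order $\log n/n$ and spoil the constant. It turns out that nothing needs to be paid.

Put $h_j=e^{-j}$ and $N=\max(1,\lfloor\log n-8\log\log n\rfloor)$. Let $\hat g$ be the histogram with $\lceil n^{1/3}\rceil$ equal cells and $\hat G$ its distribution function. Put $\hat w=\hat g/(\hat G(1-\hat G))^2$, or $\hat w(x)=(x(1-x))^{-2}$ if some cell is empty, and write $\|g\|_*^2=\int g^2\hat w$. Let $\hat\jmath$ minimise
$$\Cr(j)=n\,\|\tF_{nh_j}-\tF_{nh_N}\|_*^2+3j,\qquad 1\le j\le N .$$

\begin{theorem}\label{th3}
For a vanishing pair of order $r$ and every $\beta\in\,]0,r]$, the bandwidth $\hat h=h_{\hat\jmath}$ satisfies
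$$\sup_{F\in\cF_\beta}R(\tF_{n\hat h};F)=\frac{2}{2\beta+1}\,\frac{\log n}{n}+O(n^{-1}).$$
\end{theorem}

\begin{remark}
Unbiased risk estimation, in the manner of Mallows (1973), would give the penalty $4j$, while $2j$ is the minimal penalty in the sense of Birg\'e and Massart (2007). The proof works for any coefficient strictly between $2$ and $4$. The bounded remainder comes from having some slack on both sides.
\end{remark}

\section{Local versus global adaptation}\label{secl}

We say that a sequence of estimators is \emph{locally optimal on $\cF_\gamma$} if
$$\sup_{F\in\cF_\gamma}\ \sup_{x\in]0,1[}\E\Big(\frac{\hF(x)-F(x)}{F(x)(1-F(x))}\Big)^2\le n^{-2\gamma/(2\gamma+1)+o(1)} .$$
This is the rate given by Theorem \ref{th1}.b), and the usual one for a density at a point. The factor $n^{o(1)}$ leaves room for the logarithmic cost of local adaptation.

For function estimation on H\"older classes under the ordinary losses, local adaptation is compatible with the optimal global rate (see Cai and Low, 2005). Cai, Low and Zhao (2007) found a conflict between local and global rates on certain Besov balls. Here there is a conflict already on H\"older classes, and its size can be computed exactly. For $\omega\ge0$ define $\lambda(\omega)$, $S(\omega)>0$ and $\rho(\omega)$ by
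$$\lambda=\frac{4}{1+4\omega^2},\qquad 4S(1+S)=\lambda,\qquad\rho=\frac{S}{1+S}.$$
Write $\cI(g)=\pi^{-1}\int_0^\infty g(\omega)d\omega$ and
$$c_1=8\,\cI\big(\log(1+S)\big),\qquad c_0=4+16\,\cI(S^2)+c_1 .$$
Numerical integration gives $c_0\approx6.284$.

\begin{theorem}\label{th4}
Let $\gamma>0$.

\medskip
a) If $\hF$ is locally optimal on $\cF_\gamma$, then for every $\beta\in\,]0,\gamma]$,
$$\liminf_{n\to\infty}\frac{n}{\log n}\sup_{F\in\cF_\beta}R(\hF;F)\ge\frac{2}{2\beta+1}+c_0\Big(\frac1{2\beta+1}-\frac1{2\gamma+1}\Big).$$

b) There is an estimator, depending only on $\gamma$, which for every $\beta\in\,]0,\gamma]$ is locally optimal on $\cF_\beta$ and attains this bound as a limit.
\end{theorem}

For example, local optimality for Lipschitz densities more than doubles the best global risk for $1/2$-H\"older densities. Part a) also shows that no locally adaptive procedure can have the property in Theorem \ref{th3}, and that $\tF_{n\hat h}$ is not locally optimal on any $\cF_\gamma$ with $\gamma\le r$.

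The estimator in part b) shrinks $F_n$ towards a pilot. Set aside $m=\lceil n/\log n\rceil$ observations. From now on $n$ is the number of the remaining ones, which affects neither claim of part b). Write $d(x)=\min(x,1-x)$. With the $m$ observations and a vanishing pair of order $r\ge\gamma$, apply Lepski's (1990) rule: the pilot $\check F$ is $\tF_{mh_j}$ for the smallest $j\ge1$ such that
$$|\tF_{mh_j}-\tF_{mh_l}|\le2d\,(mh_l)^{-1/2}\log m\quad\mbox{on }]0,1[,\quad\mbox{for all }j\le l\le N(m),$$
where $N(m)$ is $N$ computed with $m$ in place of $n$.

On an interval $[se^{-T},s]$, the functions
\begin{equation}\label{sine}
\phi_i(x)=\sqrt{2x/T}\,\sin\big(\omega_i\log(s/x)\big),\qquad\omega_i=i\pi/T,\quad i\ge1,
\end{equation}
form an orthonormal basis of $L^2(dx/x^2)$. Put $I_j=[h_j,1-h_j]$. For $j\le k$, define $P_{jk}g$ as follows. It equals $g$ on $I_j$ and vanishes off $I_k$. On $[h_k,h_j[$ it is obtained by multiplying the $i$th coefficient of $g$ in the basis (\ref{sine}) by $\rho(\omega_i)$, and on $]1-h_j,1-h_k]$ by the mirror operation. Let
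$$\hF_{jk}=\check F+P_{jk}(F_n-\check F).$$
With $J_\gamma=\lceil a_\gamma\log n\rceil$ and $t_n=(\log n)^{3/4}$, accept a pair $J_\gamma\le j\le k\le N$ if, for all $l\in\{k,\dots,N\}$,
\begin{equation}\label{test}
n\,\|(F_n-\hF_{jk})\1_{I_l}\|_*^2\le\tau_{jkl}:=(8+c_1)(k-j)+4(l-k)+t_n .
\end{equation}
For large $n$ the pair $(N,N)$ is always accepted. The estimator is $\hF_{\hat\jmath\hat k}$, where $(\hat\jmath,\hat k)$ now denotes an accepted pair with the smallest $k$, ties being broken by the smallest $j$. We do not claim that it is monotone, and its tuning constants were chosen for the proofs rather than for small samples.

\section{Proofs}\label{secp}

The positive constants $C$ and $\eps$ may change from line to line, and do not depend on $n$, $h$ or $F$ in the class considered. An event is \emph{overwhelming} if its complement has probability $O(n^{-q})$ for every $q$, uniformly over that class. The letter $V$ stands for random variables $V\ge1$, also changing from line to line, whose moments of every order are bounded uniformly in $n$, $F$ and any indices.

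\subsection*{Preliminaries}

Let $w=f/(F(1-F))^2$, so that $C^{-1}\le wd^2\le C$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(w)$. Put $Z_n=\sqrt n(F_n-F)$, and let $Z=B\circ F$ for a Brownian bridge $B$. For a vanishing pair of order $r\ge\beta$,
$$\sqrt n(\tF_{nh}-F)=b_h+\cT_hZ_n .$$
Here $b_h$ is deterministic, and $\cT_hg(x)$ is the integral of $g$ over $[x-h,x+h]\cap[0,1]$ against a signed measure. This measure has total variation at most $C\min(1,d(x)/h)$, and it has mass one if $d(x)\ge h$.

\medskip\noindent\emph{Bias.} For $x<h$, write $F$ on $[0,2h]$ as its Taylor polynomial of degree $\lceil\beta\rceil$ at $0$ plus a remainder $O(y^{\beta+1})$. The polynomial has no constant term, so it is reproduced exactly, by (\ref{van}). The remainder gives a bias $O((x/h)h^{\beta+1})$. The right end is symmetric, and in the interior the usual expansion gives $O(h^{\beta+1})$. Therefore
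\begin{equation}\label{bias}
|b_h|\le C\sqrt n\,h^\beta\min(d,h),\qquad\|b_h\|^2\le Cnh^{2\beta+1}.
\end{equation}
In particular $|\tF_{nh}-F|\le Cd/h$ for every sample.

\medskip\noindent\emph{Suprema.} Let $|g|_h=\sup|g|/\max(d,h)$. The description of $\cT_h$ gives $|\cT_hg|\le Cd\,|g|_h$. As $Z_n/(1-F)$ is a martingale, Doob's inequality yields $\E\sup_{y\le t}Z_n(y)^2\le Ct$ for $t\le1/2$. The same holds at the right end, and for $Z$. Summing over the dyadic shells $d\asymp2^ih$, we get
\begin{equation}\label{sup}
\E|Z_n|_h^2+\E|Z|_h^2\le C/h .
\end{equation}

\noindent\emph{Covariances.} Let $e_h=\cT_hZ-Z\1_{[h,1-h]}$. Since $\E Z^2\le Cd$ and $\E(Z(x)-Z(y))^2\le M|x-y|$, we have $\E e_h^2\le C\min(h,d^2/h)$. Hence $\E\|e_h\|^2\le C$ and $\int w\,(\E e_h^2\,\E Z^2)^{1/2}\le C$. Also
$$\E\|Z\1_{[h,1-h]}\|^2=\int_h^{1-h}\frac{dF}{F(1-F)}=2\log(1/h)+O(1).$$
By the Cauchy--Schwarz inequality it follows that
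\begin{equation}\label{cov}
\E\langle\cT_hZ,\cT_{h'}Z\rangle=2\log\big(1/\max(h,h')\big)+O(1).
\end{equation}
The same is true of $Z_n$, which has the same covariance.

In the variable $t=\log(F/(1-F))$, the process $Z/\sqrt{F(1-F)}$ has covariance $e^{-|t-t'|/2}$, and $g\mapsto g/\sqrt{F(1-F)}$ is an isometry from $L^2(w)$ onto $L^2(dt)$. So the covariance operator of any restriction of $Z$ has norm at most $\int e^{-|t|/2}dt=4$. That of $\cT_hZ$ then has norm at most $C$. In the same way, the bound $4$ holds for a standard Brownian motion in $L^2(dx/x^2)$.

Let $\xi,\xi'$ be jointly Gaussian centred elements of a Hilbert space, the covariance operator of $\xi'$ having norm at most $C$. Writing them as $Az$ and $A'z$ for a standard Gaussian sequence $z$, we get $\mathrm{Var}\langle\xi,\xi'\rangle\le2\|A\|_{HS}^2\|A'\|_{op}^2\le C\,\E\|\xi\|^2$. All moments of a Gaussian polynomial of degree two are comparable (Janson, 1997, Chapter 5), so
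\begin{equation}\label{chaos}
|\langle\xi,\xi'\rangle-\E\langle\xi,\xi'\rangle|\le V(\E\|\xi\|^2)^{1/2}.
\end{equation}

\noindent\emph{Coupling.} By Koml\'os, Major and Tusn\'ady (1975), we may take $B$ such that $\P(\sqrt n\sup|Z_n-Z|>C\log n+t)\le Ce^{-t/C}$ for $t>0$. Thus $\sup|Z_n-Z|\le n^{-1/2}\log^2n$ on an overwhelming event. Recall that $nh_N\ge\log^8n$. Using also (\ref{sup}), (\ref{cov}) and Gaussian concentration, we find an overwhelming event $\Omega$ on which, for all $j\le N$,
\begin{equation}\label{omega}
\begin{gathered}
\|\cT_{h_j}(Z_n-Z)\|+\|(Z_n-Z)\1_{I_N}\|\le C\log^{-2}n,\qquad\|\cT_{h_j}Z\|+\|Z\1_{I_N}\|\le\log n,\\
|Z_n|_{h_j}\le h_j^{-1/2}(\log n)^{3/4},\qquad|\hat w/w-1|\le n^{-\eps}.
\end{gathered}
\end{equation}
For the last bound, Bernstein's inequality and the H\"older continuity of $f$ give $|\hat g/f-1|\le n^{-\eps}$, and this passes to $\hat G/F$ and $(1-\hat G)/(1-F)$.

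\medskip\noindent\emph{Van Trees inequality.} Let $f_\theta=f_*+\sum\theta_\nu g_\nu$ be a finite sum, where $f_*$ is a density and the $g_\nu$ are bounded, have integral zero and satisfy $\int(\sum c_\nu g_\nu)^2\le\sum c_\nu^2$ for all $(c_\nu)$. Let the $\theta_\nu$ be independent, with compactly supported $C^1$ densities of Fisher information $\iota_\nu$, and suppose that $|f_\theta-1|\le n^{-\eps}$ always. The Fisher information matrix of one observation is at most $(1-n^{-\eps})^{-1}$ times the identity. So, with $G_\nu(x)=\int_0^xg_\nu$, the multivariate van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of any estimator by
\begin{equation}\label{vt}
n\,\E\big(\hF(x)-F_\theta(x)\big)^2\ge(1-n^{-\eps})\sum_\nu\frac{G_\nu(x)^2}{1+\iota_\nu/n}.
\end{equation}
For such densities $w(x)=(1+O(n^{-\eps}))(x(1-x))^{-2}$.

\bigskip\noindent\textbf{Proof of Theorem \ref{th1}:}
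For part a), let $|K^L|\le C_0/\alpha$ with $C_0\ge1$, and $x<\min(h,1/4)$. Then $\tF_{nh}(x)$ is the mean of the variables $\int_{-\infty}^{(x-X_i)/h}K^L(u;x/h)du$. Such a variable is at least $1/2$ if $X_i\le x/(2C_0)$, and it is zero if $X_i>3/4$. Its variance is therefore at least $x/C$, and $\int_0^{\min(h,1/4)}xw(x)dx=\infty$. Part b) follows from (\ref{bias}), (\ref{sup}) and $|\cT_hZ_n|\le Cd\,|Z_n|_h$.\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{th2}:}
Part a) follows from (\ref{bias}) and (\ref{cov}), and it gives the upper bound in b).

For the lower bound, let $h=n^{-a_\beta}$ and $L=\lceil\log_2(1/h)\rceil$. Take an orthonormal basis $(\psi_\nu)$ of $L^2(\mathbb R)$ made of compactly supported wavelets of class $C^{\lceil\beta\rceil}$ and levels $j\ge0$, the scaling functions being included in level $0$ (Daubechies, 1992). For those of level $j\le L$ whose support meets $[0,1]$, let $g_\nu=\psi_\nu-\int_0^1\psi_\nu$ on $[0,1]$. Let $f_*=1$, and let the variables $\theta_\nu/\sigma_j$ have density $\cos^2(\pi y/2)$ on $[-1,1]$, where
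$$\sigma_j=c\,n^{-1/2}\,2^{(L-j)(1+\beta)/2}.$$
Thus $\iota_\nu=\pi^2/\sigma_j^2$. Level $j$ contributes at most $C\sigma_j2^{j(\beta+1/2)}\le Cc\,2^{-(L-j)\beta/2}$ to the $\beta$-H\"older norm of $f_\theta-1$, and at most $Ch^\beta2^{(L-j)\beta/2}$ to its supremum. So $|f_\theta-1|\le Ch^{\beta/2}$, and $F_\theta\in\cF_\beta$ for small $c$ and large $n$.

Now $G_\nu(x)$ is the coefficient of $\psi_\nu$ in the function $\1_{[0,x]}-x\1_{[0,1]}$, whose squared norm is $x(1-x)$. This function has three jumps. Hence at each level $j\ge0$ at most $C$ coefficients are nonzero, and their squares are at most $C2^{-j}$. The sum in (\ref{vt}) is then at least
$$x(1-x)-C\sum_{j>L}2^{-j}-C\sum_{j\le L}2^{-j}2^{-(L-j)(1+\beta)}\ge x(1-x)-Ch .$$
Integrating over $[h,1-h]$, we obtain for the Bayes risk of any estimator
\begin{equation}\label{coarse}
n\,\E\int_h^{1-h}(\hF-F_\theta)^2w\ge2a_\beta\log n-C .
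\end{equation}
This proves b). For later use, note that (\ref{coarse}) remains true for any density $f_*$ with $|f_*-1|\le n^{-\eps}$.\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{th3}:}
The lower bound is in Theorem \ref{th2}. Let $J=\lceil a_\beta\log n\rceil$, which is less than $N$ for large $n$. Write $b_j=b_{h_j}$, $\xi_j=\cT_{h_j}Z$ and $Y_j=b_j+\xi_j$. By (\ref{bias}) and (\ref{cov}), $\|b_l\|\le C$ for $l\ge J$, and $\E\|Y_J\|^2=2a_\beta\log n+O(1)$.

The loss never exceeds $Cn^2$, so the complement of $\Omega$ may be ignored. On $\Omega$ we have $\Cr(\hat\jmath)\le\Cr(J)\le C\log^2n$. By (\ref{omega}), $n$ times the loss is then at most $\|Y_{\hat\jmath}\|^2+1$, and
$$\Cr'(\hat\jmath)\le\Cr'(J)+1,\qquad\mbox{where }\ \Cr'(j)=\|Y_j-Y_N\|^2+3j .$$

Fix $j\ne J$, and put $s=|j-J|$ and $D=Y_j-Y_J$. By (\ref{cov}) and (\ref{chaos}),
\begin{equation}\label{xi}
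\big|\,\|\xi_j-\xi_J\|^2-2s\,\big|\le V\sqrt s .
\end{equation}
For $l\in\{J,N\}$, write
$$\langle D,Y_l\rangle=\langle D,b_l\rangle+\langle b_j-b_J,\xi_l\rangle+\langle\xi_j-\xi_J,\xi_l\rangle .$$
The first term is bounded by $C\|D\|$. The second is a centred normal variable, bounded by $V\|b_j-b_J\|\le V(\|D\|+\sqrt s)$. The third is handled by (\ref{cov}) and (\ref{chaos}). Thus
\begin{equation}\label{inner}
\big|\langle D,Y_l\rangle-2(\min(j,l)-J)\big|\le V(\|D\|+\sqrt s).
\end{equation}
On $\Omega\cap\{\hat\jmath=j\}$,
\begin{align}
1\ge\Cr'(j)-\Cr'(J)&=\|D\|^2+2\langle D,Y_J-Y_N\rangle+3(j-J)\label{first}\\
&=\|Y_j\|^2-\|Y_J\|^2-2\langle D,Y_N\rangle+3(j-J).\label{second}
\end{align}
From (\ref{inner}) and (\ref{first}) we get $\|D\|\le V\sqrt s$, so the right side of (\ref{inner}) is at most $V\sqrt s$. Then (\ref{second}) gives
$$\|Y_j\|^2-\|Y_J\|^2\le(j-J)+V\sqrt s .$$
If $j>J$, (\ref{first}) also gives $\|D\|^2\le s+V\sqrt s$. On the other hand $\|D\|^2\ge2s-V\sqrt s$, by (\ref{xi}) and $\|b_j-b_J\|\le C$. Hence $s\le V\sqrt s$. For either sign of $j-J$ we conclude that $\|Y_j\|^2-\|Y_J\|^2\le V\sqrt s-s$ on $\Omega\cap\{\hat\jmath=j\}$. Since $\E(V\sqrt s-s)_+\le s^{-5/2}\,\E V^7$, summing over $j$ yields $\E\|Y_{\hat\jmath}\|^2\1_\Omega\le\E\|Y_J\|^2+C$.\hfill$\blacksquare$

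\bigskip
The proof of Theorem \ref{th4} uses the identities
\begin{equation}\label{ids}
\lambda\rho=4S^2,\qquad\lambda(1-\rho)^2=4\rho,\qquad\cI(S+S^2)=\tfrac14,\qquad\cI\big(-\log(1-\lambda/4)\big)=\tfrac12,
\end{equation}
and the bound $\sum_{i\ge1}g(i\pi/T)\le T\,\cI(g)$ for decreasing $g\ge0$. Moreover, the functions (\ref{sine}) vanish at both ends of their interval and solve $-\lambda(\omega_i)\phi_i''=\phi_i/x^2$. Hence the $\sqrt{\lambda(\omega_i)}\,\phi_i$ are an orthonormal basis of $H_0^1$ for the product $\int g_1'g_2'$. A Brownian bridge on that interval is therefore $\sum\sqrt{\lambda(\omega_i)}\,z_i\phi_i$, with independent standard normal $z_i$.

\bigskip\noindent\textbf{Proof of Theorem \ref{th4}.a):}
The change of measure below follows the pattern of Lepski (1990) and Brown and Low (1996), with a mixture as the alternative. By Theorem \ref{th2} we may assume $\beta<\gamma$. Fix $a\in\,]a_\gamma,a_\beta[$ and a small $\delta>0$, and put
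$$h=n^{-a_\gamma},\qquad t=n^{-a},\qquad\Lambda=\log(h/t),\qquad\kappa=\cI\big(S-\log(1+S)\big)<1/4 .$$

\noindent\emph{The prior.} Choose $T$ and $q$ such that $\lambda(\omega_1)\ge4-\delta$ and $T^{-1}\sum_{i\le q}(\lambda\rho)(\omega_i)\ge\cI(\lambda\rho)-\delta$. Approximating the $\sqrt{\lambda(\omega_i)}\phi_i$ in $H_0^1$ and orthonormalising, we obtain $\Gamma_1,\dots,\Gamma_q\in C_c^\infty(]e^{-T},1[)$ with orthonormal derivatives and $\int\Gamma_i^2/x^2\ge(1-\delta)\lambda(\omega_i)$.

Let $H_0(x)=\sqrt t\,\Gamma_1(x/t)$. Let $H_\nu$, $\nu\ge1$, run through the functions $\sqrt s\,\Gamma_i(x/s)$, for $i\le q$ and $s=he^{-jT}$ with $0\le j<\lfloor\Lambda/T\rfloor$, and through their reflections about $1/2$. For such a function write $S_\nu=S(\omega_i)$ and $\rho_\nu=\rho(\omega_i)$. There are $O(\log n)$ functions $H_\nu$. Their derivatives are orthonormal and bounded by $Ct^{-1/2}$. The support of $H_0$ is in $]0,t[$, and those of the others are in $\{t<d<h\}$.

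Let $f_\theta$ be drawn from the prior in the proof of Theorem \ref{th2}, with $\gamma$ in place of $\beta$, and set
$$f_{\theta\eta}=f_\theta+n^{-1/2}\sum_{\nu\ge0}\eta_\nu H_\nu' .$$
Here $\eta_0=A:=(2(1-\kappa-2\delta)\Lambda)^{1/2}$. The other $\eta_\nu$ are independent of each other and of $\theta$, with densities proportional to $\chi(y/\log n)^2e^{-y^2/(2S_\nu)}$, where $0\le\chi\le1$ is smooth, supported by $[-1,1]$ and equal to one on $[-1/2,1/2]$. Their Fisher informations are $(1+o(1))/S_\nu$, and their joint density is at most $1+o(1)$ times the untruncated Gaussian one. As $a<a_\beta$, the added term has $\beta$-H\"older norm $O(n^{-\eps})$. So, for small $c$ and large $n$, $F_\theta\in\cF_\gamma$ and $F_{\theta\eta}\in\cF_\beta$. We bound $n$ times the Bayes risk on three disjoint regions.

\medskip\noindent\emph{The region $[h,1-h]$.} Conditionally on $\eta$, (\ref{coarse}) gives at least $2a_\gamma\log n-C$.

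\medskip\noindent\emph{The region $\{t<d<h\}$.} Conditionally on $\theta$, (\ref{vt}) gives at least
$$(1-o(1))\sum_{\nu\ge1}\rho_\nu\int H_\nu^2/d^2\ge\big(2\,\cI(\lambda\rho)-C\delta-o(1)\big)\Lambda .$$

\noindent\emph{The region $]0,t[$.} Fix $\theta$; all estimates will be uniform in it. Let $\P_\theta$ be the law of the sample under $f_\theta$, and $\bar\P_\theta$ the mixture over $\eta$ of its laws under $f_{\theta\eta}$. Put
$$U_\nu=n^{-1/2}\sum_i(H_\nu'/f_\theta)(X_i),\qquad\hat\Sigma_{\nu\mu}=n^{-1}\sum_i(H_\nu'H_\mu'/f_\theta^2)(X_i).$$
The summands of $U_\nu$, with the factor $n^{-1/2}$, are $O((nt)^{-1/2})$, and both $f_\theta$ and $f_{\theta\eta}$ are $1+O(n^{-\eps})$. So, under $f_{\theta\eta}$, the vector $U$ has mean $\eta$, covariance the identity, and null third and fourth cumulants, all up to entrywise errors $O(n^{-\eps})$. The entries of $\hat\Sigma$ differ from those of the identity by $O(n^{-\eps})$ in mean square.

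Expanding the logarithm, we see that under $\bar\P_\theta$ the log-likelihood ratio of $f_{\theta\eta'}$ to $f_\theta$ is $\eta'\cdot U-|\eta'|^2/2+o_P(1)$, uniformly in $\eta'$ in the support of the prior. Integrating in $\eta'$, and then using Chebyshev's inequality and $\rho_\nu(1+S_\nu)=S_\nu$, we get under $\bar\P_\theta$
\begin{align*}
\log\frac{d\bar\P_\theta}{d\P_\theta}&\le AU_0-\frac{A^2}2+\frac12\sum_{\nu\ge1}\big(\rho_\nu U_\nu^2-\log(1+S_\nu)\big)+o_P(1)\\
&=\frac{A^2}2+\frac12\sum_{\nu\ge1}\big(S_\nu-\log(1+S_\nu)\big)+O_P(\sqrt{\log n})\ \le\ (1-2\delta)\Lambda+O_P(\sqrt{\log n}).
\end{align*}

Let $E$ be the event that $n\int_0^t(\hF-F_\theta)^2x^{-2}dx>1$. By local optimality on $\cF_\gamma$ and Markov's inequality, $\P_\theta(E)\le t\,n^{a_\gamma+o(1)}=e^{-\Lambda+o(\Lambda)}$. Therefore
$$\bar\P_\theta(E)\le e^{(1-\delta)\Lambda}\,\P_\theta(E)+o(1)\to0.$$
On $]0,t[$ we have $F_{\theta\eta}-F_\theta=AH_0/\sqrt n$. So, off $E$,
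$$n\int_0^t(\hF-F_{\theta\eta})^2x^{-2}dx\ge\big(A\sqrt{4-5\delta}-1\big)^2,$$
and this region contributes at least $(8(1-\kappa)-C\delta-o(1))\Lambda$.

\medskip
By (\ref{ids}), $2\,\cI(\lambda\rho)+8(1-\kappa)=c_0+2$. The constants multiplying $\delta$ above are absolute. Adding the three contributions, and letting $\delta\downarrow0$ and $a\uparrow a_\beta$, we obtain the lower bound $2a_\gamma+(c_0+2)(a_\beta-a_\gamma)$, which is the stated one.\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{th4}.b):}
Let $F\in\cF_\beta$ with $\beta\le\gamma$, and now put $J=\lceil a_\beta\log n+5\log\log n\rceil$, so that $J_\gamma\le J\le N$ for large $n$.

\medskip\noindent\emph{The pilot.} By (\ref{bias}) and (\ref{omega}) applied to the $m$ observations, on an overwhelming event $|\tF_{mh_l}-F|\le d\,(mh_l)^{-1/2}\log m$ for all $l$ between $l_0=\lceil a_\beta\log m\rceil$ and $N(m)$. The pilot's index is then at most $l_0$, and $|\check F-F|\le3d\,(mh_{l_0})^{-1/2}\log m$. So $\vartheta=\sqrt n(F-\check F)$, which is independent of the main sample and of the Gaussian processes coupled to it, satisfies
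\begin{equation}\label{pilot}
|\vartheta|\le d\,e^{J/2},\qquad\|\vartheta\1_{I_J^c}\|\le C .
\end{equation}
For $j\le k\le l$, write $Qg=(g-P_{jk}g)\1_{I_l}$, which involves only the values of $g$ on $I_l\setminus I_j$. The statistic in (\ref{test}) is $\|Q(\vartheta+Z_n)\|_*^2$, and
\begin{equation}\label{err}
\sqrt n(\hF_{jk}-F)=\big(Z_n-Q(\vartheta+Z_n)\big)\1_{I_l}-\vartheta\1_{I_l^c}.
\end{equation}

\noindent\emph{Reduction to Brownian motion.} Write $Z(x)=\int_0^x\sqrt f\,dW-F(x)\int_0^1\sqrt f\,dW$ for a Brownian motion $W$. Off $I_{J_\gamma}$, define $W^\circ=\sqrt{f(0)}\,W$ and $w^\circ=1/(f(0)d^2)$ near $0$, and $W^\circ=\sqrt{f(1)}\,(W-W(1))$ and $w^\circ=1/(f(1)d^2)$ near $1$. There $w^\circ/w=1+O(n^{-\eps})$ and $\E(Z-W^\circ)^2\le Cd^{1+\eps}$. We may thus shrink $\Omega$, keeping it overwhelming, so that on it (\ref{pilot}) holds and
$$\|(Z_n-W^\circ)\1_{I_N\setminus I_{J_\gamma}}\|\le1 .$$
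For the norm $\|\cdot\|_\circ$ of $L^2(w^\circ)$, the operator $Q$ is a self-adjoint contraction, and $W^\circ$ is isometric to a pair of independent standard Brownian motions in $L^2(dx/x^2)$. For every sample $|\hF_{jk}-F|\le Cn^Cd$, so the complement of $\Omega$ is again negligible.

\medskip\noindent\emph{The tail of $\hat k$.} Take $j=J\le k\le l\le N$, and put $T=k-J$ and $T'=l-k$. At each end, split $W^\circ$ into its linear interpolant at the points $d=h_l,h_k,h_J$ and two independent Brownian bridges. This writes the covariance operator of $QW^\circ$ as $\Sigma_0+\Sigma_1$, where $\Sigma_1\ge0$ has rank at most $6$. By (\ref{ids}), the eigenvalues of $\Sigma_0$ are $4\rho(i\pi/T)$ and $\lambda(i\pi/T')$, $i\ge1$, each taken twice; a family is absent if its length $T$ or $T'$ is zero.

The norm of $\Sigma_0+\Sigma_1$ is at most $4$. By Weyl's inequality, its $(i+6)$th eigenvalue is at most the $i$th eigenvalue of $\Sigma_0$. Hence, for $\mu=(1-1/N)/8$,
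$$\E\exp\big(\mu\|QW^\circ\|_\circ^2\big)\le N^3\prod_i\big(1+S(i\pi/T)\big)\prod_i\big(1-\lambda(i\pi/T')/4\big)^{-1}\le N^3e^{c_1T/8+T'/2}.$$
As $\tau_{Jkl}\le CN$, Markov's inequality gives
$$\P\big(\|QW^\circ\|_\circ^2>\tau_{Jkl}-t_n/2\big)\le CN^3e^{-T-t_n/16}.$$
On $\Omega$ we have $\|Q\vartheta\|_\circ\le C$ when $j=J$. So a failure of (\ref{test}) implies $\|QW^\circ\|_\circ^2\ge\tau_{Jkl}-C\sqrt N>\tau_{Jkl}-t_n/2$. Summing over $l$,
\begin{equation}\label{tail}
\P(\Omega,\ \hat k>k)\le CN^4e^{-t_n/16}\,e^{-(k-J)},\qquad J\le k\le N .
\end{equation}

\noindent\emph{Local risk.} Work on $\Omega$, with $(j,k)=(\hat\jmath,\hat k)$. Since $\rho\le1/2$, (\ref{test}) with $l=k$ implies $\|(\vartheta+Z_n)\1_{I_k\setminus I_j}\|_\circ\le C\sqrt N$. We have $\phi_i(x)^2\le2x/(k-j)$ and $\sum\rho(\omega_i)^2\le C(k-j)$. The Cauchy--Schwarz inequality therefore gives
$$|P_{jk}(\vartheta+Z_n)|\le C\sqrt{Nd}\le Cd\sqrt N\,e^{k/2}\quad\mbox{on }I_k\setminus I_j .$$
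The error (\ref{err}) equals $Z_n$ on $I_j$ and $P_{jk}(\vartheta+Z_n)-\vartheta$ elsewhere. By (\ref{omega}) and (\ref{pilot}),
$$n\,\Delta(\hF_{\hat\jmath\hat k};F)^2\le C(e^J+e^{\hat k})\log^2n.$$
By (\ref{tail}), $\E e^{\hat k}\1_\Omega\le Ce^J$. Thus $\E\Delta^2\le Cn^{a_\beta-1}\log^7n$, which implies local optimality on $\cF_\beta$.

\medskip\noindent\emph{Global risk.} On $\Omega\cap\{\hat k>J\}$, (\ref{test}) and (\ref{err}) with $l=\hat k$ bound $n$ times the loss by $C\log^2n$. By (\ref{tail}) this event contributes $o(1)$ to $nR$.

Now fix $J_\gamma\le j\le k\le J$ and take $l=J$. Put $W'=W^\circ\1_{I_J\setminus I_j}$ and $y=Q(\vartheta+W')$. On $\Omega\cap\{(\hat\jmath,\hat k)=(j,k)\}$, (\ref{test}) gives $\|y\|_\circ^2\le\tau_{jkJ}+C\sqrt N$. By (\ref{err}), $n$ times the loss is at most
\begin{equation}\label{loss}
\|Z\1_{I_j}\|^2+\|W'\|_\circ^2+\|y\|_\circ^2-2\langle QW',W'\rangle_\circ-2\langle Q\vartheta,W'\rangle_\circ+V\sqrt N .
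\end{equation}
Given the pilot, $\langle Q\vartheta,W'\rangle_\circ$ is centred normal with variance at most $4\|Q\vartheta\|_\circ^2$, and on our event $\|Q\vartheta\|_\circ\le\|y\|_\circ+\|W'\|_\circ\le V\sqrt N$. So this term is at most $V\sqrt N$ in absolute value.

By (\ref{chaos}), the three Gaussian quadratic terms in (\ref{loss}) are within $V\sqrt N$ of their means. The first two means are $2j+O(1)$ and $2(J-j)$. For the third, note that the linear interpolant of a Brownian motion between two points has mean squared norm at most $C$ in $L^2(dx/x^2)$. The expansion of the bridge then gives
$$\E\langle QW',W'\rangle_\circ\ge2(J-j)-2(k-j)\,\cI(\lambda\rho)-C .$$
Hence (\ref{loss}) is at most
$$2j-2(J-j)+\tau_{jkJ}+16\,\cI(S^2)(k-j)+V\sqrt N=2J+c_0(k-j)+t_n+V\sqrt N .$$
The variable $V$ depends on $(j,k)$. There are at most $N^2$ pairs and the eighth moments are bounded, so the maximum of these variables has mean at most $CN^{1/4}$. Since $k-j\le J-J_\gamma$, we conclude that
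$$nR(\hF_{\hat\jmath\hat k};F)\le\big(2a_\beta+c_0(a_\beta-a_\gamma)\big)\log n+C(\log n)^{3/4},$$
uniformly over $\cF_\beta$. Together with part a), this completes the proof.\hfill$\blacksquare$

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aggarwal, O.P. (1955). Some minimax invariant procedures for estimating a cumulative distribution function. \emph{Ann. Math. Statist.} 26, 450--463.
\item Birg\'e, L., Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138, 33--73.
\item Brown, L.D., Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\item Cai, T.T., Low, M.G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. \emph{Ann. Statist.} 33, 184--213.
\item Cai, T.T., Low, M.G., Zhao, L.H. (2007). Trade-offs between global and local risks in nonparametric function estimation. \emph{Bernoulli} 13, 1--19.
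\item Daniels, H.E. (1945). The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. London A} 183, 405--435.
\item Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.
\item Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Golubev, G.K., Levit, B.Y. (1996). On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.} 5, 1--31.
\item Hoffmann, I., B\"orner, C.J. (2018). The risk function of the goodness-of-fit tests for tail models. arXiv:1807.00810.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jones, M.C. (1990). The performance of kernel density functions in kernel distribution function estimation. \emph{Statist. Probab. Lett.} 9, 129--132.
\item Koml\'os, J., Major, P., Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.
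\item Leblanc, A. (2012). On the boundary properties of Bernstein polynomial estimators of density and distribution functions. \emph{J. Statist. Plann. Inference} 142, 2762--2778.
\item Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Lyu, G., Ouimet, F., Feng, C. (2026). Asymptotic properties of the multivariate Sz\'asz--Mirakyan estimator for cumulative distribution functions on the nonnegative orthant. arXiv:2601.18178.
\item Mallows, C.L. (1973). Some comments on $C_p$. \emph{Technometrics} 15, 661--675.
\item Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.} 8, 116--119.
\item Tenreiro, C. (2013). Boundary kernels for distribution function estimation. \emph{REVSTAT} 11, 169--190.
\item Tenreiro, C. (2015). A note on boundary kernels for distribution function estimation. arXiv:1501.04206.
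\end{list}

\end{document}
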